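# Rejection-free synchronized steps for multilevel Markov chain Monte Carlo without posterior overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce RF-SYNCE, a rejection-free Markov chain for coupling posteriors through common random numbers. It is exactly reversible, uses no derivatives, and needs at most eight density evaluations per step on average. We prove that chains sharing their random numbers converge to each other at a rate of order $1/(d\log d)$ in dimension $d$, for a fixed condition number. This is optimal for gradient-free methods up to the logarithm. The potential must have a bounded Hessian, but has to be convex only where its gradient is small. If the gradients of two such potentials agree to relative error $\delta$ after a translation, the difference of the coupled chains has relative variance $O(\delta^2)$. The constant depends on neither the dimension nor the overlap of the posteriors. For identifiable nonlinear inverse problems, this gives a multilevel estimator with the variance decay of forward multilevel Monte Carlo and with cost $O(\varepsilon^{-2})$, uniformly as the observation noise vanishes.

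**Keywords:** Markov chain Monte Carlo, Bayesian inverse problems, multilevel Monte Carlo, common random numbers, synchronization

## 1. Introduction

The Bayesian solution of an inverse problem is a posterior distribution, and predictions are expectations under it. These are usually computed by Markov chain Monte Carlo (MCMC). Each step calls a forward model, which is often an expensive code that returns no derivatives.

Multilevel methods [2] move most of this work to cheaper models. They estimate an expectation on a coarse model and add corrections between successive fidelities. A correction is cheap only if its two terms are strongly correlated. In an inverse problem each fidelity has its own posterior, so the correlation must come from a coupling of two Markov chains.

Dodwell et al. [3], Lykkegaard et al. [4] and Madrigal-Cianci et al. [5] couple the chains by offering both the same sample. This requires the posteriors to overlap, and overlap disappears in two common situations. With informative data, the discretization error shifts the posterior by more than its width. In high dimension, small discrepancies accumulate over many coordinates.

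Muchandimath and Gorodetsky [1], following Pinto and Neal [7], proposed sharing the *step* instead. Their SYNCE coupling gives two random walk Metropolis chains the same increment and the same acceptance variable. It performs well on separated posteriors. However, they leave the variance decay and the cost of the estimator open. In their two-dimensional example, the correlation of baseline SYNCE saturates below one as the levels converge, and they repair this with same-sample moves, which again need overlap.

This leaves a basic question. Can an exact, gradient-free chain, coupled only through its random numbers, achieve multilevel variance decay without overlap? We show that it can. Our contributions are:

1. We construct an exact sampler on a line segment whose output is a Lipschitz function of the log-density and whose expected number of evaluations is at most eight (Lemma 4.1). It replaces the accept-reject step.
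2. We prove that the resulting chain synchronizes in $O(d\log d)$ steps, and we bound the level variance with no reference to overlap (Theorem 4.1). The targets need not be log-concave, and no third derivatives are assumed.
3. We deduce a complexity theorem that is uniform in the noise level (Theorem 4.2).

## 2. Background

### 2.1. Bayesian inverse problems

Let $\mathcal F_\ell$, $\ell=0,1,\dots$, approximate a forward model $\mathcal F_\infty$ on $\mathbb R^d$. With data $y_{\mathcal D}$, noise level $\sigma$ and prior density $\pi^0$, the level-$\ell$ posterior is $\pi_\ell\propto e^{-U_\ell}$, where
$$U_\ell(x)=\frac{|y_{\mathcal D}-\mathcal F_\ell(x)|^2}{2\sigma^2}-\log\pi^0(x).$$
An algorithm is *gradient-free* if it accesses $U_\ell$ only through point values. We count these evaluations and treat other real arithmetic as exact. For a random vector we write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\mathbb V[X]=\mathbb E|X-\mathbb EX|^2$.

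### 2.2. Multilevel estimators

Let $Q_\ell$ approximate a possibly vector-valued output $Q_\infty$. The multilevel MCMC estimator with finest level $\bar\ell$ is
$$\hat Q=\sum_{\ell=0}^{\bar\ell}\frac1{N_\ell}\sum_{i=1}^{N_\ell}Y_\ell^i,\qquad Y_\ell^i=Q_\ell(\theta_\ell^i)-Q_{\ell-1}(\vartheta_{\ell-1}^i),\qquad Q_{-1}=0. \tag{1}$$
Here $\theta_\ell^i$ and $\vartheta_{\ell-1}^i$ are coupled chains for $\pi_\ell$ and $\pi_{\ell-1}$, recorded after burn-in. Different terms of the outer sum use independent random numbers. If the model error is $O(2^{-\alpha\ell})$, the benchmark set by forward problems is $\mathbb V[Y_\ell]=O(2^{-2\alpha\ell})$.

## 3. Existing couplings

### 3.1. Same-sample couplings

The couplings of [3–5] try to make the two states equal, which happens with probability at most $1-\|\pi_\ell-\pi_{\ell-1}\|_{TV}$. Even with good overlap, the variance exponents proved in [3, 5] do not exceed $\alpha$. Importance weights [6] can recover $2\alpha$, but they degenerate when overlap is lost.

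### 3.2. Same-step Metropolis couplings

Under SYNCE, the difference of the states changes only when one chain accepts and the other rejects. It then jumps by a whole increment, however close the chains were. Papp and Sherlock [8] show that, in a high-dimensional limit, such chains remain a macroscopic distance apart even on a common Gaussian target. Their remedy uses gradients.

We do not use the ergodicity theorem of [1]. Its proof requires Lebesgue irreducibility of the pair, which fails when the targets are translates: the pairs differing by that translation form an absorbing null set.

### 3.3. Rejection-free and transport couplings

Giles et al. [9] couple discretized Langevin diffusions synchronously. This needs gradients and introduces a step-size bias. Jasra et al. [10] couple rejection-free kernels, such as Gibbs samplers, assuming contractivity and tractable conditionals. Ideal hit-and-run contracts under a coupling for Gaussian targets [11] and in entropy for strongly log-concave ones [12]. Zoltowski et al. [13] differentiate through slice sampling. Recent work also fits transports between levels [14, 15].

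To our knowledge, mean-square contraction under common random numbers has not been proved for any exact chain that uses finitely many density evaluations on general smooth strongly log-concave targets.

## 4. Proposed coupling methodology

### 4.1. RF-SYNCE coupling

Each chain lays a short segment through its state and resamples its posterior on that segment. This is hit-and-run [16] with a randomly placed window, as in slice sampling [17].

**Algorithm 1** (one RF-SYNCE step, window length $w$).

1. Draw once, for all levels, a uniform unit vector $v$, an offset $S^-\sim\mathcal U(0,1)$, and the random inputs of Algorithm 2.
2. For each chain, with state $x$ and potential $U$, put $y=x-S^-wv$ and $u(s)=U(y+swv)$ for $0\le s\le1$.
3. Apply Algorithm 2 to $u$ to get $S^+$, and move to $y+S^+wv$.

The draw on the segment needs care. Rejection sampling is discontinuous in $u$, and exact inversion of the distribution function needs infinitely many evaluations. We instead invert a *random* distribution function whose mean is exact. It is built from a single-term estimator [18] and a series estimator of a reciprocal [19].

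For an interval $I$, let $T_I$ be the tent function of height one supported on $I$.

**Algorithm 2** (exact line draw). The random inputs are independent. They are a variable $\zeta\sim\mathcal U(0,1)$, an integer $\nu\ge0$ with $\mathbb P(\nu\ge j)=2^{-j}$, and dyadic subintervals $I_0,I_1,\dots$ of $[0,1]$ with $\mathbb P(I_i=I)=|I|^2/2$.

1. Put $a=u(1)-u(0)$ and $f(s)=e^{u(0)+as-u(s)}$. Let $p_a$ be the density on $[0,1]$ proportional to $e^{-as}$.
2. For each $I=[s_1,s_2]$ among $I_0,\dots,I_\nu$, put
$$g_I=\frac{2f\big(\frac{s_1+s_2}2\big)-f(s_1)-f(s_2)}{|I|^2}\,T_I,\qquad \bar g_I=\int_0^1g_I\,p_a.$$
3. Put $\mathcal R=\sum_{j=0}^{\nu}\prod_{i=1}^j(-2\bar g_{I_i})$ and $\hat p=p_a\,[1+\mathcal R\,(g_{I_0}-\bar g_{I_0})]$.
4. Return the solution $S^+$ of $\int_0^{S^+}\hat p=\zeta$.

The last step is an explicit scalar equation and calls no model. Throughout, $C$ denotes an absolute constant unless stated otherwise.

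**Lemma 4.1.** *Let $u\in C^2[0,1]$ with $|u''|\le1/8$, and let $p\propto e^{-u}$ have mean $\bar s$. Algorithm 2 uses at most eight values of $u$ on average, and $S^+$ has density $p$. Moreover, $S^+$ is a $C^1$ function of those values. Its derivative $\dot S$ in any direction $\dot u\in C^1[0,1]$ satisfies*
$$|\dot S|\le C\sup|\dot u'|,\qquad \mathbb E\dot S^2\le C\int_0^1(\dot u')^2,\qquad \mathbb E\dot S=-\mathbb E\big[\tau(S^+)\dot u'(S^+)\big], \tag{2}$$
*where $\tau(s)=p(s)^{-1}\int_s^1(t-\bar s)p(t)\,dt$.*

*Proof.* At most $2+3(\nu+1)$ values are used, and $\mathbb E\nu=1$.

The following estimates hold whenever $|u''|\le h\le1/4$. Since $\log f$ vanishes at both endpoints, $|\log f|\le h/8$ and $|(\log f)'|\le h/2$. Hence $|f''|\le2h$, $|g_I|\le h/2$ and $|\mathcal R|\le4/3$. So $\hat p$ is a continuous probability density with $\hat p\ge\frac23p_a$, and $S^+$ is $C^1$ by the implicit function theorem.

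The Faber–Schauder expansion of $f$ reads $\mathbb Eg_{I_0}=f-1$. With $\mathcal Z=\int fp_a$, this gives $\mathbb E\bar g_{I_i}=\mathcal Z-1$ and $\mathbb E\mathcal R=\sum_j(1-\mathcal Z)^j=1/\mathcal Z$. As $\mathcal R$ is independent of $I_0$, we get $\mathbb E\hat p=p_af/\mathcal Z=p$.

Let dots denote derivatives in the direction $\dot u$, and put
$$M_I=\int_0^1|\dot u'|+\frac1{|I|}\int_I|\dot u'|,\qquad M_*=\sum_{i\ge0}2^{-i}M_{I_i},\qquad P=\max p_a\ge1.$$
We have $|\dot a|\le\int|\dot u'|$, $|\dot p_a|\le|\dot a|p_a$ and $|\dot f'|\le C(|\dot u'|+\int|\dot u'|)$. The second difference of $\dot f$ over $I$ is at most $\int_I|\dot f'|$ in absolute value, and $\int T_I=|I|/2$. We obtain in turn
$$\int|\dot g_I|\le CM_I,\qquad|\dot{\bar g}_I|\le CPM_I,\qquad|\dot{\mathcal R}|\le CPM_*,\qquad|\dot{\hat p}|\le Cp_a\big(|\dot g_{I_0}|+PM_*\big).$$

Suppose $a\ge0$; the other case is symmetric. Then $p_a\le p_a(S^+)$ on $[S^+,1]$, and $\int_{S^+}^1p_a\le p_a(S^+)/P$. Since $\hat p(S^+)\dot S=\int_{S^+}^1\dot{\hat p}$, it follows that $|\dot S|\le CM_*$. This gives the first bound in (2). The second follows from Jensen's inequality, because a uniform point of $I_i$ is uniform on $[0,1]$.

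For $\dot u\in C^2$, differentiating $\mathbb ES^+=\bar s$ gives $\mathbb E\dot S=-\mathrm{Cov}_p(s,\dot u)=-\int\tau\dot u'p$. The first bound extends this identity to $\dot u\in C^1$ by density. ∎

### 4.2. Theoretical analysis

Let $K$ be a sufficiently large absolute constant. For $0<m\le L$, put
$$\kappa=\frac Lm,\qquad\Lambda=1+\log(\kappa d),\qquad w^2=\frac1{K^2L\kappa\Lambda},\qquad\lambda=\frac{mw^2}d=\frac1{K^2\kappa^2d\Lambda}. \tag{3}$$

**Assumption 4.1.** The potential $U\in C^2(\mathbb R^d)$ defines a probability measure $\pi\propto e^{-U}$, and:

- (A.1) $\|\nabla^2U\|\le L$ everywhere.
- (A.2) $\nabla^2U(x)\succeq mI$ wherever $|\nabla U(x)|^2\le K^2Ld\Lambda$.

This includes every potential with $mI\preceq\nabla^2U\preceq LI$. It also allows negative curvature wherever the gradient is large, which is the situation away from the mode of a concentrated posterior.

Let $(\omega_k)_{k\in\mathbb Z}$ be independent copies of the random inputs of Algorithm 1. The same sequence drives every target.

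**Theorem 4.1** (synchronization and overlap-free variance). *Let $U$ satisfy Assumption 4.1, and run Algorithm 1 with the window (3).*

1. *The chain $(X_n)$ is reversible with respect to $\pi$. A step takes at most eight evaluations of $U$ on average.*

2. *There is a stationary trajectory $\Theta_n^U\sim\pi$ that is a function of $(\omega_k)_{k<n}$ alone. From every starting point, $|X_n-\Theta_n^U|\to0$ almost surely. If $X_0$ is independent of the inputs and its law is at most $M\pi$, then*
$$\|X_n-\Theta_n^U\|_2\le C\sqrt{Md/m}\;e^{-\lambda n/30}. \tag{4}$$

3. *Let $\tilde U$ be a second potential, let $c\in\mathbb R^d$, and put $\phi=\tilde U(\cdot+c)-U$. Suppose that each $U_t=U+t\phi$, $0\le t\le1$, satisfies Assumption 4.1 with the same $m,L$, and let $\pi_t\propto e^{-U_t}$. Put $D(x)=\sup_{|x'-x|\le w}|\nabla\phi(x')|$ and $r=4+4\log d$. Then*
$$\big\|\Theta_n^{\tilde U}-\Theta_n^U-c\big\|_2\le\frac Cm\,\sup_t\|D\|_{L^r(\pi_t)}. \tag{5}$$
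*In particular, if $|\nabla\phi|\le\delta\,(|\nabla U|+\sqrt{Ld})$ with $\delta\le1/2$, then*
$$\big\|\Theta_n^{\tilde U}-\Theta_n^U-c\big\|_2^2\le C\kappa^2\delta^2\,\frac dL\le C\kappa^2\delta^2\,\mathbb V[\Theta_n^U]. \tag{6}$$

*Proof.* Appendix A establishes a Poincaré inequality (Lemma A.1), reversibility (Lemma A.2), a bound on the number of steep steps (Lemma A.3), and contraction of the linearized chain (Lemma A.4). The three statements are deduced at the end of that appendix. ∎

**Remark 1.** By part 2, the coupled chain has a unique invariant measure, namely the law of $(\Theta_0^U,\Theta_0^{\tilde U})$. The shift $c$ is not an input to the algorithm, so (5) holds with the best admissible shift. No chain sees another's state, so any number of fidelities can be coupled at once. The condition on $U_t$ is automatic when both Hessians lie between $mI$ and $LI$.

**Remark 2.** The factor $d$ in $1/\lambda$ is necessary. Take $U(x)=|x|^2/2-\langle c,x\rangle$ with $c\sim\mathcal N(0,I)$, and start at the origin. For any gradient-free method that synchronizes and commutes with translations, $\Theta_n^U$ is $c$ plus a function of the inputs. Each evaluation reveals one linear functional of $c$. After $k$ evaluations, therefore, $\mathbb E|X_n-\Theta_n^U|^2\ge d-k$.

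**Remark 3.** The main difficulty is to reach this dimension dependence. A step changes a small separation $z$ by a multiple of $v\langle v,Hz\rangle$, where $H$ is an average of Hessians along the segment. If $H$ were independent of $v$, the step would contract on average. But the segment depends on $v$, so $Hz$ can point along $v$, and the quadratic term is then $d$ times larger than usual.

Independence does hold backward in time, for the Hessian at the arrival point. We therefore split the growth of $\log|z|$ into a forward and a backward part, in the spirit of Lyons and Zheng [20]. A change of variables in $z$, of the kind underlying Furstenberg's entropy [21], makes the backward part usable.

### 4.3. Cost analysis and comparison

We now return to Section 2.1 and put $\Psi_\ell=\sigma^2U_\ell\in C^2$. The following assumptions concern the models and the initialization. None concerns the coupling.

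**Assumption 4.2.** For some $0<m_0\le L_0$, $0<\gamma<2\alpha$, $\delta_0>0$ and $M\ge1$:

- (B.1) $\nabla^2\Psi_\infty$ is bounded by $L_0$ and is $L_0$-Lipschitz. There is a critical point $x^*$ with $\nabla^2\Psi_\infty(x^*)\succeq m_0I$, and $|\nabla\Psi_\infty(x)|\ge m_0\min(1,|x-x^*|)$ for all $x$.
- (B.2) The gradient and Hessian of $\Psi_\ell-\Psi_\infty$, and the value and derivative of $Q_\ell-Q_\infty$, are bounded by $\delta_02^{-\alpha\ell}$. Both $Q_\infty$ and its derivative are $L_0$-Lipschitz.
- (B.3) Evaluating $U_\ell$ or $Q_\ell$ costs at most $2^{\gamma\ell}$.
- (B.4) Each chain for $\pi_\ell$ starts, independently of the inputs, from a law that is at most $M\pi_\ell$.

**Theorem 4.2** (noise-uniform cost). *Let Assumption 4.2 hold. There is $c_*>0$, depending only on $m_0,L_0$, with the following property. If $\delta_0\le c_*$ and $\sigma^2d\log(ed)\le c_*$, then RF-SYNCE with $m=m_0/(2\sigma^2)$ and $L=2L_0/\sigma^2$ has stationary level variances*
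$$\mathbb V[Y_\ell]\le C'\sigma^2d\;2^{-2\alpha\ell}. \tag{7}$$
*For every $\varepsilon\le1/2$, the estimator (1) achieves root mean square error $\varepsilon$ at an expected cost, including burn-in, of at most*
$$C'\,d\log(ed)\left[\frac{\sigma^2d}{\varepsilon^2}+\varepsilon^{-\gamma/\alpha}\log\frac M\varepsilon\right]. \tag{8}$$
*The constant $C'$ depends only on $m_0,L_0,\alpha,\gamma$.*

The proof is in Appendix B. The first term of (8) is the cost of sampling the coarsest model. The second is the cost of one burn-in on the finest. For fixed $d$ and $M$, the sum is $O(\varepsilon^{-2})$ uniformly in $\sigma$.

The admissible coarse error $\delta_0$ does not shrink with $\sigma$. In contrast, two levels whose modes are $2^{-\alpha\ell}$ apart lose their overlap once $\sigma\ll2^{-\alpha\ell}$. Table 1 summarizes the comparison.

| Method | Advantages | Limitations |
|---|---|---|
| Same sample [3–5] | No convexity needed | Needs overlap |
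| Importance weights [6] | Variance exponent $2\alpha$ | Needs overlap |
| Synchronous Langevin [9] | No overlap needed | Gradients, step-size bias |
| SYNCE [1] | Exact, gradient-free, simple | No proved variance decay |
| RF-SYNCE | Exact, gradient-free, exponent $2\alpha$ without overlap | Needs Assumption 4.1 and a known $L$ |

*Table 1. Couplings for multilevel MCMC.*

## 5. Examples

The examples below are consequences of Theorem 4.1. We report no numerical experiments.

### 5.1. Shifting and rotating Gaussians

Let $\pi_\ell=\mathcal N(\mu_\ell,\Sigma_\ell)$ with $mI\preceq\Sigma_\ell^{-1}\preceq LI$. Then (6) applies with $c=\mu_\ell-\mu_{\ell-1}$ and $\delta=\|\Sigma_\ell^{-1}-\Sigma_{\ell-1}^{-1}\|/m$, once $\delta\le1/2$.

For the shifting family of [1], $\delta=0$, so the stationary chains differ by a constant. For their rotating-shifting family, $\delta=O(2^{-\ell})$, so the correlation of each coordinate is $1-O(4^{-\ell})$. This is the example in which baseline SYNCE saturates. RF-SYNCE needs neither adaptation nor resynchronization there.

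### 5.2. A high-dimensional non-Gaussian pair

Let $U(x)=|x|^2/2$ and $\tilde U(x)=U(x)+\delta\sum_i\cos x_i$, with $0<\delta\le1/2$. Both targets are products, and their factors are not translates of each other. For fixed $\delta$, their overlap is therefore exponentially small in $d$, even after the best recentering.

Nevertheless $D\le\delta\sqrt d$. By (5), the mean square difference per coordinate is at most $C\delta^2$ in every dimension.

## 6. Conclusions

Common random numbers suffice for multilevel MCMC once the accept-reject step is replaced by an exact update that depends smoothly on the target. The resulting chain synchronizes in nearly linear time, and its level variance is quadratic in the model discrepancy regardless of overlap.

The results have limits. Condition (A.2) excludes saddle points, so multimodal posteriors are not covered, and (B.1) excludes concentration along a manifold. The synchronization time is quadratic in $\kappa$, whereas random walk Metropolis relaxes in $O(\kappa d)$ steps on strongly log-concave targets [22]. We do not know whether the extra factor is necessary. The constant $K$ has not been optimized, so (3) is not a tuning rule; exactness requires only $Lw^2\le1/8$.

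## Appendix A. Proof of Theorem 4.1

In Lemmas A.1–A.4, the constants $C$ and those implied by $O(\cdot)$ do not depend on $K$. Put
$$h=Lw^2=\kappa d\lambda,\qquad A=(K\kappa)^{-1/2},\qquad G=4A\sqrt d/w=4\sqrt{KLd\Lambda}.$$
Then
$$h\kappa\le K^{-2},\qquad A^2/h=K\Lambda,\qquad\lambda\le h\le A/4.$$
Every line potential has $|u''|\le h$, so Lemma 4.1 applies. A subscript $k$ refers to the step from $X_k$ to $X_{k+1}$.

**Lemma A.1** (Poincaré inequality). *For locally Lipschitz $f\in L^2(\pi)$, $\mathbb V_\pi[f]\le\frac2m\int|\nabla f|^2d\pi$. In particular, $\pi$ has moments of all orders.*

*Proof.* Let $t=|\nabla U|^2$ and $t_0=K^2Ld\Lambda$. Define the vector field
$$V=\chi(t)\nabla U,\qquad\chi(t)=\tfrac14\min\big(1,e^{(t-t_0)/(8L)}\big).$$
For $g\in C_c^\infty$, expand $\int|\nabla g-gV|^2d\pi\ge0$ and integrate by parts. This gives $\int|\nabla g|^2d\pi\ge\int Wg^2d\pi$, where
$$W=\langle V,\nabla U\rangle-\operatorname{div}V-|V|^2\ge\chi t-\chi Ld-2\chi'Lt-\chi^2t\ge\chi\,(t/2-Ld).$$
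Thus $W\ge2L$ where $t\ge t_0$, and $W\ge-Ld\,\chi(2Ld)\ge-m/2$ everywhere. By Assumption 4.1, $WI+\nabla^2U\succeq\frac m2I$.

Apply this to each $g=\partial_if$, for $f\in C_c^\infty$. Bochner's identity gives
$$\int(\Delta f-\langle\nabla U,\nabla f\rangle)^2d\pi=\int\big(\|\nabla^2f\|_{HS}^2+\langle\nabla f,\nabla^2U\,\nabla f\rangle\big)d\pi\ge\frac m2\int|\nabla f|^2d\pi.$$
This inequality is equivalent to the Poincaré inequality with constant $2/m$, which in turn implies exponential tails [23, Chapter 4]. ∎

In the next three lemmas, $X_0\sim\pi$ is independent of $\omega_0,\omega_1,\dots$.

**Lemma A.2** (time reversal). *Let $\mathcal W_k=(v_k,y_k)$. The sequence $X_0,\mathcal W_0,X_1,\dots,\mathcal W_{n-1},X_n$ has the same law when read backward. Moreover, $X_{k+1}\sim\pi$, $v_k$ and $S_k^+$ are independent, and the last two are uniform.*

*Proof.* If $X_k\sim\pi$, then given $v_k$ the pair $(y_k,S_k^-)$ has density $\pi(y+swv_k)$. Given $\mathcal W_k$, the variables $S_k^-$ and $S_k^+$ are therefore independent with the same density $p$, by Lemma 4.1. So the chain is a stationary two-block Gibbs sampler alternating between point and window. Exchanging $S_k^-$ and $S_k^+$ shows that $(X_{k+1},v_k,S_k^+)$ has the law of $(X_k,v_k,S_k^-)$. ∎

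Let $a_k$ be the slope computed in Algorithm 2, and put
$$\xi_k=\mathbf 1\{|a_k|>A\},\qquad\eta_k=\mathbf 1\{|\nabla U(X_k)|>G\}.$$
Call step $k$ *good* if $\xi_k=\eta_k=0$. Sums over $k$ run from $0$ to $n-1$.

**Lemma A.3** (steep steps). *For any fixed $C_*$ and all sufficiently large $K$,*
$$\mathbb E\exp\Big(C_*h\sum(\xi_k+\eta_k)\Big)\le e^{\lambda n/K}.$$

*Proof.* Put $\beta=C_*h$. By the Paley–Zygmund inequality, a coordinate of a uniform unit vector has absolute value at least $1/(2\sqrt d)$ with probability at least $3/16$. Hence, on $\{\eta_k=1\}$, we have $\xi_k=1$ with conditional probability at least $3/16$ given $X_k$. It follows that $\exp(2\beta\sum(\eta_k-12\xi_k))$ is a supermartingale. By Cauchy–Schwarz, it suffices to prove the bound for $\mathbb E\exp(26\beta\sum\xi_k)$.

Let $c_0=10^{-3}$. Define an odd function $\chi$ by
$$\chi(a)=c_0A\min\big(1,e^{-c_0A(A-a)/h}\big),\qquad a>0,$$
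and put $\psi_k=\chi(a_k)(S_k^+-S_k^-)$. Time reversal preserves $\sum\xi_k$ and changes the sign of $\sum\psi_k$. Another use of Cauchy–Schwarz gives
$$\mathbb Ee^{26\beta\sum\xi_k}\le\mathbb Ee^{\sum E_k},\qquad E_k=26\beta\xi_k+\psi_k.$$

Condition on the past and on $v_k$, and let $a_*=w\langle v_k,\nabla U(X_k)\rangle$. For every offset, $|u_k'-a_*|\le h$ and $|a_k-a_*|\le h$. There are two cases.

If $|a_*|\le A/2$, then $\xi_k=0$ and $|E_k|\le e^{-c_0K\Lambda/4}\le\lambda/K$.

Otherwise we may assume $a_*>A/2$, by symmetry. Put $\chi_*=\chi(a_*)\le c_0A$. Since $|(\log\chi)'|\le c_0A/h$, we have $|\chi(a_k)-\chi_*|\le2c_0A\chi_*$. If $\xi_k=1$, then $\chi_*\ge c_0A/2$. As $\beta/A^2\le C_*/K$, this gives $26\beta\xi_k\le c_0A\chi_*$.

Since $u_k'\ge A/4$, the mean of $S_k^+$ is at most that of $p_{A/4}$, which is at most $1/2-A/50$. Also $|E_k|\le2\chi_*\le1$. Using $e^x\le1+x+x^2$, the conditional mean of $e^{E_k}$ is at most
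$$1+A\chi_*\big(-\tfrac1{50}+3c_0+4c_0\big)\le1.$$

In both cases the conditional mean is at most $e^{\lambda/K}$. Iterating over $k$ proves the lemma. ∎

We next linearize the chain. Let $\phi\in C^1$, and let $D$ be as in Theorem 4.1. Let $\iota_k=\iota_k(X_k)\in\{0,1\}$ be switches, and consider
$$z_{k+1}=z_k+w\dot S_kv_k,\qquad\dot u_k(s)=\big(\langle\nabla U,z_k\rangle+\iota_k\phi\big)(y_k+swv_k). \tag{9}$$
With all switches on, $z_n$ is the derivative of $X_n$ when $X_0$ is perturbed by $z_0$ and $U$ by $\phi$. In general, $z_n=J_nz_0+z_n^\circ$, where $J_n$ is the Jacobian of $X_0\mapsto X_n$ and $z_n^\circ$ is the solution started at zero.

**Lemma A.4** (contraction). *Let $R_0>0$ and $R_k=R_0(1-\lambda/10)^{k/2}$. Suppose that $\iota_k=1$ only if $D(X_k)\le mR_{k+1}/K$. If $v$ is a uniform unit vector independent of the chain, then*
$$\|J_nv\|_4\le Ce^{-\lambda n/30},\qquad\|z_n^\circ\|_4\le CR_0e^{-\lambda n/30}. \tag{10}$$

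*Proof.* Put $Z_k=(R_k^2+|z_k|^2)^{1/2}$. Consider the probability densities
$$\varphi_k(z)=c_dR_k^d\,(R_k^2+|z|^2)^{-d},$$
where $c_d$ depends only on $d$. Draw $z_0\sim\varphi_0$ independently of the chain. We will prove
$$\|Z_n/Z_0\|_4\le e^{-\lambda n/30}. \tag{11}$$

*Step 1: one-step expansion.* We drop the index $k$ where convenient. Evaluate $H=\nabla^2U$ and $\nabla\phi$ at $X_{k+1}$, and put
$$\hat z=\frac{z_k}{Z_k},\quad\vartheta=\langle v_k,\hat z\rangle,\quad b=\frac{w^2\langle v_k,Hz_k+\iota_k\nabla\phi\rangle}{Z_k},\quad\Delta=\frac{w\dot S_k}{Z_k},\quad\varrho=\frac{Z_{k+1}}{Z_k}.$$
Define $\hat z',\vartheta',b'$ by the same formulas, with $z_{k+1},Z_{k+1}$ in place of $z_k,Z_k$.

By (2), $\Delta$, $b$ and $\varrho-1$ are $O(h)$. We have
$$\varrho^2=1-\frac{\lambda R_k^2}{10Z_k^2}+2\Delta\vartheta+\Delta^2,\qquad \frac{R_k^2}{Z_k^2}\ge\varrho^2(1-|\hat z'|^2).$$
Therefore
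$$\log\varrho\le-\tfrac\lambda{24}(1-|\hat z'|^2)+\Delta\vartheta+\tfrac12\Delta^2. \tag{12}$$

On a good step, $|u_k'|\le2A$. Hence $p=1+O(A)$ and $\tau=\tau_0+O(A)$, where $\tau_0(s)=s(1-s)/2$. Both $\tau$ and $\tau_0$ are evaluated at $S_k^+$ below. Also $|\nabla U(X_{k+1})|\le G+Lw$, so $H\succeq mI$ by (A.2).

From (9), $\varrho\vartheta'=\vartheta+\Delta$ and $\varrho b'=b+O(h|\Delta|)$. Thus
$$b^2\le C(b'^2+h^2\Delta^2),\qquad b\vartheta=b'\vartheta'+O\big(h|b'\vartheta'|+h|\Delta\vartheta'|+|b\Delta|\big). \tag{13}$$
On a good step it follows that, for an absolute constant $C_1$,
$$\Delta\vartheta+\tfrac12\Delta^2\le(\Delta+\tau b)\vartheta+C_1\Delta^2-\tau_0b'\vartheta'+C\big(A|b'\vartheta'|+b'^2+h^2\vartheta'^2\big). \tag{14}$$

*Step 2: the forward part.* On good steps define
$$F_k=(\Delta+\tau b)\vartheta+(C_1+1)\Delta^2-C_2b^2,$$
and put $F_k=0$ otherwise. Condition on $z_0$, the past, $v_k$ and $S_k^-$. These determine $\vartheta$, $\dot u_k$ and whether the step is good.

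Note that $b=w\dot u_k'(S_k^+)/Z_k$, and that $p\ge1/2$ on a good step. So (2) gives the conditional relations
$$\mathbb E[\Delta+\tau b]=0,\qquad\mathbb E\Delta^2\le C\,\mathbb Eb^2.$$
Hence $\mathbb EF_k\le(C-C_2)\mathbb Eb^2$. If $C_2h\le1$, we also have $|F_k|\le Ch$ and $\mathbb EF_k^2\le C\,\mathbb Eb^2$, with $C$ independent of $C_2$.

Choose the absolute constant $C_2$ large, and then $K$ large. The inequality $e^x\le1+x+x^2$ shows that $e^{24F_k}$ has conditional mean at most one. Therefore
$$\big\|e^{\sum F_k}\big\|_{24}\le1. \tag{15}$$

*Step 3: the backward part.* Put
$$b_H=w^2\langle v_k,H\hat z'\rangle,\qquad b_\phi=\frac{w^2\langle v_k,\nabla\phi\rangle}{Z_{k+1}}\,\mathbf 1\{|\nabla\phi|\le mR_{k+1}/K\},$$
so that $b'=b_H+\iota_kb_\phi$. By (13), $C_2b^2\le Cb'^2+\Delta^2$. On a good step, the right side of (14) is therefore at most $F_k+\Xi_k$, where
$$\Xi_k=-\tau_0b_H\vartheta'+C\big(A|b_H\vartheta'|+|b_\phi\vartheta'|+b_H^2+b_\phi^2+h^2\vartheta'^2\big).$$
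The variable $\Xi_k$ depends only on $(X_{k+1},z_{k+1},v_k,S_k^+)$.

Fix $X_{k+1}$ and $z_{k+1}$ with $H\succeq mI$. Let $\mathbb E'$ denote the average over independent uniform $v_k$ and $S_k^+$. Put $\mu=w^2\langle\hat z',H\hat z'\rangle/d$. Since $H^2\preceq LH$,
$$\lambda|\hat z'|^2\le\mu\le\kappa\lambda,\qquad w^2|H\hat z'|/d\le\sqrt{\kappa\lambda\mu}.$$
We use two standard facts [24, Sections 2.7 and 3.4]:

- For a uniform unit vector $v$, the product $\langle v,x\rangle\langle v,x'\rangle$ has sub-exponential norm at most $C|x||x'|/d$.
- If $\Xi$ has sub-exponential norm at most $N$ and $0\le qN\le1/C$, then $\log\mathbb Ee^{q\Xi}\le q\,\mathbb E\Xi+Cq^2N^2$.

The first term of $\Xi_k$ has mean $-\mu/12$ and norm $O(\sqrt{\kappa\lambda\mu})$. The five terms in parentheses have norms, and hence means, at most a constant times
$$A\sqrt{\kappa\lambda\mu},\qquad\lambda/K,\qquad h\mu,\qquad h\lambda,\qquad h\kappa\lambda.$$
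Each of these is $O(K^{-1/2}(\mu+\lambda))$. So $\Xi_k$ has norm $N$ with $N^2\le C\kappa\lambda(\mu+\lambda)$.

Take $q=K\kappa d$. Then $q\kappa\lambda=Kh\kappa\le1/K$, so $qN\le C/K$, and
$$\frac1q\log\mathbb E'e^{q\Xi_k}\le-\frac\mu{12}+\frac{C(\mu+\lambda)}{\sqrt K}\le-\frac\lambda{24}|\hat z'|^2+\frac\lambda{600}.$$
Define
$$B_k=\Big(\Xi_k-\tfrac\lambda{24}(1-|\hat z'|^2)+\tfrac\lambda{25}\Big)\mathbf 1\{H\succeq mI\}.$$
Then $\mathbb E'e^{qB_k}\le1$ for all values of $X_{k+1}$ and $z_{k+1}$, and $|B_k|\le Ch$. Using (12) on good steps, and $\log\varrho\le Ch$ on the others, we obtain
$$\log\frac{Z_{k+1}}{Z_k}\le-\frac\lambda{25}+F_k+B_k+Ch(\xi_k+\eta_k). \tag{16}$$

*Step 4: change of measure.* Under the true law $\mathbb P$, the vector $z_{k+1}$ depends on $v_k$, so Step 3 does not apply directly. However, by (2), each step of (9) is an affine map whose linear part is the identity plus a rank-one matrix of norm $O(h)$. It is therefore invertible, and $|\det J_n|\ge e^{-Chn}$.

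Define $\mathbb P^*$ by keeping the law of the chain, drawing $z_n\sim\varphi_n$ independently, and solving (9) backward. Put $\Sigma=\log(Z_n/Z_0)$. The change of variables formula and $\lambda d\le h$ give
$$\frac{d\mathbb P^*}{d\mathbb P}=\frac{\varphi_n(z_n)\,|\det J_n|}{\varphi_0(z_0)}\ge e^{-Chn-2d\Sigma}. \tag{17}$$

The $\sigma$-fields $\mathcal B_k=\sigma(z_n,X_k,\omega_k,\dots,\omega_{n-1})$ decrease in $k$, and both $z_k$ and $B_k$ are $\mathcal B_k$-measurable. By Lemma A.2, under $\mathbb P^*$ the pair $(v_k,S_k^+)$ is uniform and independent of $\mathcal B_{k+1}$. Step 3 now gives $\mathbb E^*[e^{qB_k}\mid\mathcal B_{k+1}]\le1$, and so $\mathbb E^*e^{q\sum B_k}\le1$. By (17), $q\ge24$ and $h/q=\lambda/K$, we have under $\mathbb P$
$$\big\|e^{\sum B_k-2d\Sigma/q}\big\|_{24}\le e^{C\lambda n/K}. \tag{18}$$

*Step 5: conclusion.* Sum (16) over $k$ and subtract $2d\Sigma/q$ from both sides. Hölder's inequality, with (15), (18) and Lemma A.3, gives
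$$\big\|e^{(1-2d/q)\Sigma}\big\|_8\le e^{-\lambda n/25+C\lambda n/K}\le e^{-\lambda n/30}.$$
Since $1/2\le1-2d/q\le1$, this proves (11).

The direction of $z_0$ is uniform and independent of its length. The law of $|z_0|/R_0$ is invariant under inversion, so $\mathbb P(|z_0|\le R_0)=1/2$.

For the first bound in (10), turn all switches off and restrict (11) to $\{|z_0|\ge R_0\}$, where $Z_0\le\sqrt2|z_0|$. For the second, condition on $\{|z_0|\le R_0\}$. There $Z_0\le\sqrt2R_0$ and $z_0$ is centered, so Jensen's inequality applies to $z_n=J_nz_0+z_n^\circ$. ∎

**Proof of Theorem 4.1.** We now fix $K$ and absorb it into $C$. Part 1 follows from Lemmas 4.1 and A.2.

*Part 2.* Let $\Phi_{j,n}$ be the random map taking $X_j$ to $X_n$, and put $\bar\Phi_{j,n}=\int\Phi_{j,n}\,d\pi$. By Lemma A.1 and (10),
$$\mathbb E\int|\Phi_{0,n}-\bar\Phi_{0,n}|^2d\pi\le\frac2m\mathbb E\|J_n\|_{HS}^2=\frac{2d}m\mathbb E|J_nv|^2\le\frac{Cd}m\,e^{-\lambda n/15}. \tag{19}$$

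Take a two-sided stationary version of the chain and call it $\Theta^U$. By (19), $\Theta_n^U$ is the $L^2$ limit of $\bar\Phi_{j,n}$ as $j\to-\infty$, so it is a function of the inputs. Comparing both $X_n$ and $\Theta_n^U$ with $\bar\Phi_{0,n}$ gives (4).

The bounds in (19) are summable. Hence $\Theta_n^U-\bar\Phi_{1,n}\to0$ almost surely, and $\Phi_{1,n}(x)-\bar\Phi_{1,n}\to0$ almost surely for Lebesgue-almost every $x$. From any starting point, $X_1$ has a density and is independent of $\omega_1,\omega_2,\dots$. This proves the almost sure statement.

*Part 3.* The algorithm commutes with translations, so $\Theta_n^{U_1}=\Theta_n^{\tilde U}-c$. Put $D_*=\sup_t\|D\|_{L^r(\pi_t)}$; we may assume $D_*>0$. Fix $t$, and let $\Phi^t$ denote the maps for $U_t$. For $X_0\sim\pi_t$, the derivative $(\partial_t\Phi_{0,n}^t)(X_0)$ solves (9) with $z_0=0$ and all switches on. By linearity, we may split the forcing by $\phi$ into two parts.

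First consider the steps with $D(X_k)\le eD_*$. Group them into time blocks of length $\lceil1/\lambda\rceil$. For a block starting at time $j$, apply Lemma A.4 from time $j$, with only those steps switched on and $R_0=3eKD_*/m$. The block contributes at most $C(D_*/m)e^{-\lambda(n-j)/30}$ in $L^2$. The sum over blocks is at most $CD_*/m$.

Each remaining step $k$ adds a multiple of $v_k$ of size at most $Cw^2D(X_k)$, by (2). By Lemma A.2, $v_k$ is uniform and independent of the chain from time $k+1$ on. Hölder's inequality and the first bound in (10) bound the total contribution by
$$\frac{Cw^2}\lambda\,\big\|D\,\mathbf 1\{D>eD_*\}\big\|_{L^4(\pi_t)}\le\frac{Cd}m\,D_*e^{-(r-4)/4}=\frac{CD_*}m.$$

Now put $\bar\Phi^t=\int\Phi_{0,n}^t\,d\pi_t$. Then
$$\partial_t\bar\Phi^t=\int\partial_t\Phi_{0,n}^t\,d\pi_t-\mathrm{Cov}_{\pi_t}(\Phi_{0,n}^t,\phi).$$
Differentiation is justified because $e^{-U_t}\le e^{-U_0}+e^{-U_1}$ and the integrands grow polynomially. The first term has $L^2$ norm at most $CD_*/m$. By (19), the second tends to zero in $L^2$ as $n\to\infty$, uniformly in $t$. Integrating over $t$, letting $n\to\infty$ and using stationarity proves (5).

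For (6), the hypothesis gives $|\nabla\phi|\le2\delta(|\nabla U_t|+\sqrt{Ld})$, and so $D\le2\delta(|\nabla U_t|+2\sqrt{Ld})$. For $p\ge2$, integration by parts gives
$$\int|\nabla U_t|^pd\pi_t\le L(d+p-2)\int|\nabla U_t|^{p-2}d\pi_t.$$
Thus $\|\nabla U_t\|_{L^p(\pi_t)}^2\le L(d+p-2)$. As $r\le4d$, we get $D_*\le C\delta\sqrt{Ld}$, which is the first inequality in (6). For the second, let $X\sim\pi$. Then $d=\mathbb E\langle\nabla U(X),X-\mathbb EX\rangle\le\sqrt{Ld\,\mathbb V[X]}$. ∎

## Appendix B. Proof of Theorem 4.2

Here constants may depend on $m_0,L_0$ and, after the first step, on $\alpha,\gamma$. Put $\delta_\ell=\delta_02^{-\alpha\ell}$ and $\varsigma^2=\sigma^2d\le1$. Note that $1/\lambda\le Cd\log(ed)$.

*Verification of Assumption 4.1.* Let $c_*$ be small. Then $\Psi_\ell$ is $m_0/2$-strongly convex on the ball of radius $m_0/(4L_0)$ about $x^*$, and $|\nabla\Psi_\ell(x^*)|\le\delta_\ell$. So it has a critical point $x^*+c_\ell$ with $|c_\ell|\le C\delta_\ell$.

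The function $\psi=\Psi_\ell(\cdot+c_\ell)-\Psi_\infty$ has $\nabla\psi(x^*)=0$, and its gradient and Hessian are bounded by $C\delta_\ell$. By (B.1),
$$|\nabla\psi(x)|\le C\delta_\ell\min(1,|x-x^*|)\le C\delta_\ell|\nabla\Psi_\infty(x)|.$$
Hence $U_t=\sigma^{-2}(\Psi_\infty+t\psi)$ satisfies (A.1), and $|\nabla U_t|\ge|\nabla\Psi_\infty|/(2\sigma^2)$. The condition $|\nabla U_t(x)|^2\le K^2Ld\Lambda$ then forces $|x-x^*|^2\le C\sigma^2d\Lambda\le Cc_*$. On that set $\nabla^2U_t\succeq mI$, so (A.2) holds.

*Bias and variance.* Write $\Theta^\ell=\Theta^{U_\ell}$. By (6) and Lemma A.1,
$$\|\Theta^\ell-\Theta^\infty-c_\ell\|_2\le C\varsigma\delta_\ell,\qquad\mathbb V[\Theta^\ell]\le C\varsigma^2.$$
Decompose
$$Q_\ell(\Theta^\ell)-Q_\infty(\Theta^\infty)=\big[Q_\ell(\Theta^\ell)-Q_\ell(\Theta^\infty+c_\ell)\big]+\big[Q_\ell(\cdot+c_\ell)-Q_\infty\big](\Theta^\infty).$$
The first term has $L^2$ norm at most $C\varsigma\delta_\ell$. The function in the second term is bounded by $C\delta_\ell$ and is $C\delta_\ell$-Lipschitz. So the left side has mean $O(\delta_\ell)$ and variance $O(\varsigma^2\delta_\ell^2)$. This proves (7), and bounds the bias at level $\bar\ell$ by $C2^{-\alpha\bar\ell}$.

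*Autocorrelation.* By (19), the stationary $Y_\ell^k$ is within $C\varsigma e^{-\lambda k/30}$ in $L^2$ of a function of $\omega_0,\dots,\omega_{k-1}$. That function is independent of $Y_\ell^0$. The trace of the covariance at lag $k$ is therefore at most
$$C\varsigma^22^{-\alpha\ell}\min\big(2^{-\alpha\ell},e^{-\lambda k/30}\big).$$
Summing over lags gives
$$\mathbb V\Big[\frac1N\sum_{i=1}^NY_\ell^i\Big]\le\frac{C\varsigma^2(1+\ell)\,2^{-2\alpha\ell}}{\lambda N}.$$

*Allocation.* Choose the least $\bar\ell$ for which the bias bound is at most $\varepsilon/3$, and set
$$N_\ell=\Big\lceil C\lambda^{-1}\varsigma^2\varepsilon^{-2}\,2^{-(2\alpha+\gamma)\ell/2}\Big\rceil.$$
Since $\gamma<2\alpha$, the stationary estimator has variance at most $\varepsilon^2/9$ when this constant is large enough.

Use $n_0=\lceil C\lambda^{-1}\log(M/\varepsilon)\rceil$ burn-in steps for each chain. By (4) and $\bar\ell\le C\log(1/\varepsilon)$, the actual and stationary estimators differ by at most $\varepsilon/3$ in $L^2$. The total error is thus at most $\varepsilon$. By Lemma 4.1, the expected cost is at most
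$$C\sum_{\ell\le\bar\ell}(N_\ell+n_0)2^{\gamma\ell}\le\frac C\lambda\Big[\frac{\varsigma^2}{\varepsilon^2}+\varepsilon^{-\gamma/\alpha}\log\frac M\varepsilon\Big].$$
This is (8). ∎

## References

1. S. C. Muchandimath, A. A. Gorodetsky, Synchronized step multilevel Markov chain Monte Carlo, arXiv:2501.16538.
2. M. B. Giles, Multilevel Monte Carlo methods, Acta Numer. 24 (2015).
3. T. J. Dodwell, C. Ketelsen, R. Scheichl, A. L. Teckentrup, A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow, SIAM/ASA J. Uncertain. Quantif. 3 (2015).
4. M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas, R. Scheichl, Multilevel delayed acceptance MCMC, SIAM/ASA J. Uncertain. Quantif. 11 (2023).
5. J. P. Madrigal-Cianci, F. Nobile, R. Tempone, Analysis of a class of multilevel Markov chain Monte Carlo algorithms based on independent Metropolis–Hastings, SIAM/ASA J. Uncertain. Quantif. 11 (2023).
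6. V. H. Hoang, C. Schwab, A. M. Stuart, Complexity analysis of accelerated MCMC methods for Bayesian inversion, Inverse Problems 29 (2013).
7. R. L. Pinto, R. M. Neal, Improving Markov chain Monte Carlo estimators by coupling to an approximating chain, technical report, University of Toronto, 2001.
8. T. P. Papp, C. Sherlock, Scalable couplings for the random walk Metropolis algorithm, arXiv:2211.12585.
9. M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer, K. C. Zygalakis, Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations, Stat. Comput. 30 (2020).
10. A. Jasra, K. J. H. Law, Y. Xu, Markov chain simulation for multilevel Monte Carlo, Found. Data Sci. 3 (2021).
11. N. Bou-Rabee, A. Eberle, S. Oberdörster, Accelerated convergence in hit-and-run Monte Carlo and a coordinate-free randomized Kaczmarz algorithm, arXiv:2412.07643.
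12. F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
13. D. Zoltowski, D. Cai, R. P. Adams, Slice sampling reparameterization gradients, NeurIPS (2021).
14. J. Beh, P. Del Moral, A. Jasra, Sequential entropic optimal transport for Bayesian inverse problems via multilevel Monte Carlo, arXiv:2610.29546.
15. Estimator-aware residual transport couplings for multilevel MCMC, arXiv:2612.40816.
16. R. L. Smith, Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions, Oper. Res. 32 (1984).
17. R. M. Neal, Slice sampling, Ann. Statist. 31 (2003).
18. C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015).
19. A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, D. Simpson, On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods, Statist. Sci. 30 (2015).
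20. T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988).
21. H. Furstenberg, Noncommuting random products, Trans. Amer. Math. Soc. 108 (1963).
22. C. Andrieu, A. Lee, S. Power, A. Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, Ann. Appl. Probab. 34 (2024).
23. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
24. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
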